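\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{bmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Lip}{Lip}

\title{Sharp trade-offs between layers, channels and modes for Fourier neural
operators in controlled ordinary differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for Fourier neural operators (FNOs) are usually proved by emulating
a numerical method, which leaves open how many layers, channels and modes are
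actually needed. We answer this question for controlled ordinary differential
equations (CODEs) $\dot y=f(t,y,u)$ with bounded measurable controls, without a
smallness condition. Let $y\in\R^n$ and let $f$ have $s$ bounded derivatives in
$y$. Suppose that each of $L$ Fourier layers transforms $w$ channels and keeps
$2N+1$ modes. We prove that the optimal worst-case error is, up to logarithmic
factors,
\[
 w^{-S_L/n}+m^{-S_L/(n+1)}+m^{-1},\qquad m=w(2N+1),\quad S_L=s+s^2+\dots+s^L .
\]
The lower bound holds for one fixed equation and for arbitrary weights,
activation functions and pointwise layers. Thus modes cannot replace channels,
and the exponent of the optimal width equals one exactly when $S_L\ge n+1$. For
jointly smooth $f$ and unrestricted modes we determine the error up to
constants. With a fixed number of channels, the Picard iteration uses the optimal
order of Fourier layers if $s=1$, whereas $\log\log(1/\varepsilon)$ is the
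optimal order if $s\ge2$.
\end{abstract}

\noindent\textbf{Keywords:} Fourier neural operators $\cdot$ ordinary differential
equations $\cdot$ quantitative approximation $\cdot$ lower bounds $\cdot$ relaxed
controls

\section{Introduction}
The Fourier neural operator (FNO) \cite{Li} is a widely used surrogate for the
solution operators of differential equations. Its pointwise layers act on each
point of the domain separately, and information travels between points only
through its Fourier layers. Anyone who designs an FNO must therefore decide how
many Fourier layers to use, how many channels to transform and how many modes to
keep.

Zenner, Rupp and Schuster \cite{ZRS} recently gave quantitative bounds for FNOs
applied to controlled ordinary differential equations (CODEs). They formulate the
problem in the Carath\'eodory setting, where controls may be discontinuous. For
their approximation theorem they then assume that the controls lie in a ball of
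$H^l$, $l\ge2$, and that $f$ is smooth and small. Their network carries out about
$\log(1/\varepsilon)$ Picard steps with about $1/\varepsilon$ modes. They also
point out that the systems of interest can have hundreds of variables.

It is natural to ask whether the iteration is necessary, whether more modes or
channels can take its place, and how the answer depends on the dimension. We
settle these questions in the Carath\'eodory setting itself. The article proceeds
as follows.
\begin{itemize}
\item Section~\ref{sec:code} specifies the controls and two classes of right-hand
sides.
\item Section~\ref{sec:fno} defines the FNO and presents a multilevel iteration
that needs one Fourier layer per step.
\item Section~\ref{sec:main} states the matching upper and lower bounds.
\item Section~\ref{sec:inv} draws a consequence for parameter estimation with an
FNO surrogate.
\end{itemize}

\subsection{Related works}
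General Lipschitz operators can require neural operators of exponential size
\cite{LS}. Algebraic bounds for specific equations come from the emulation of
spectral schemes \cite{KLM,CSW} or of the Picard iteration
\cite{FTO,Schaeffer,ZRS}. Schaeffer \cite{Schaeffer} also bounds from below the
number of parameters needed to represent a family of governing laws. Our lower
bounds have a different origin, since they persist when the law is fixed and all
pointwise computations are free. Lanthaler, Li and Stuart \cite{LLS} prove that a
single mode suffices for universality, and they examine the balance between
channels and modes numerically. Theorem~\ref{thm:main} determines this balance
for CODEs.

Depth separations are known for ordinary networks, see \cite{Safran} and the
references there, and for operator networks acting on samples \cite{Yu}. They
count nonlinear layers, whose number we leave unrestricted. For systems that are
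affine in the state, Heo et al.\ \cite{Heo} use Lie theory to describe what
stacks of commutative state-space layers represent exactly, and they obtain a
short-time error bound that decays doubly exponentially with depth. Kacewicz
\cite{Kac} studies the gap between nonadaptive and adaptive information about an
unknown right-hand side. In our problem the right-hand side is known, the unknown
is the control, and the information about it is nonlinear. Trade-offs between
rounds and queries for local search and fixed points appear in \cite{BL}.

We borrow several ideas. The lower bounds follow the pattern of pointer chasing
in communication complexity \cite{NW}. They use the purification theorem of
Dvoretzky, Wald and Wolfowitz \cite{DWW}, the shattering lemma of Karpovsky and
Milman \cite{KM}, and the rigidity of random matrices in the spirit of Valiant
\cite{Valiant}. The upper bounds draw on multirate time stepping \cite{GW},
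multilevel decompositions \cite{Heinrich}, and the iterations of Newton--Moser
\cite{Hald} and Fer \cite{Fer}.

\subsection{Our results and contributions}
Theorem~\ref{thm:main} gives the optimal error as a function of all three design
parameters, for every dimension and every integer smoothness.
Theorem~\ref{thm:smooth} gives the exact rate in the number of channels when $f$
is smooth in all variables, as in \cite{ZRS}. Theorem~\ref{thm:picard} determines
the order of the number of Fourier layers when the number of channels is fixed.

The exponent $S_L$ has a simple explanation. If the trajectory is known up to an
error $\delta$, then $w$ channels can sample $f$ around it with spacing
$\delta w^{-1/n}$. One Fourier layer then reduces the error to
$(\delta w^{-1/n})^s$. The main work is to show that no network does better,
although a single channel can encode the entire control value $u(t)$. We pass to
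relaxed controls, on which each Fourier layer acts linearly, and construct two
controls that no Fourier layer distinguishes but whose trajectories differ.

\subsection{Notation}
\begin{itemize}
\item The state and control dimensions are $n$ and $n_u$. We write $|\cdot|$ for
the maximum norm and $e_i$ for the unit vectors.
\item We put $J=[0,1]$, regarded as a subset of the torus $\T=[0,2\pi)$, and
$U=[-1,1]^{n_u}$, $Y^0=[-1,1]^n$.
\item The $W^{s,\infty}$-norm is the largest sup-norm of a partial derivative of
order at most $s$. For a path $z$ on $J$, $\|z\|$ is its sup-norm and
$\omega(z;\tau)=\sup_{|t-t'|\le\tau}|z(t)-z(t')|$.
\item Throughout, $s,L\ge1$ are integers, $E>0$, $S_0=0$ and
$S_{k+1}=s(S_k+1)$, so that $S_k=s+\dots+s^k$.
\item Unless stated otherwise, $c,C>0$ depend only on $n,n_u,s,E,L$.
\end{itemize}
The proofs of the approximation results are collected in the appendices.

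\section{Well-posedness for controlled ordinary differential equations}
\label{sec:code}
Let $\mathcal U$ be the set of measurable functions $u:\T\to U$ that vanish
outside $J$. For $u\in\mathcal U$ and $y^0\in Y^0$ we consider
\begin{equation}\label{eq:code}
 \dot y(t)=f(t,y(t),u(t))\quad\text{for almost all }t\in J,\qquad y(0)=y^0 .
\end{equation}

\begin{defn}[Classes of right-hand sides]
The Carath\'eodory class $\mathcal C^s_E$ consists of all
$f:J\times\R^n\times U\to\R^n$ that are measurable in $t$, continuous in $(y,v)$,
and satisfy $\|f(t,\cdot,v)\|_{W^{s,\infty}(\R^n)}\le E$ for all $t$ and $v$. The
smooth class $\mathcal W^s_E\subset\mathcal C^s_E$ consists of all $f$ with
$\|f\|_{W^{s,\infty}(J\times\R^n\times U)}\le E$.
\end{defn}

The number $E$ is arbitrary. Hence our upper bounds need no smallness condition,
and our lower bounds remain true under one.

\begin{lemma}[Well-posedness and stability]\label{lem:wp}
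Let $f\in\mathcal C^s_E$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:code} has a unique absolutely continuous solution
$y=y(\cdot;u,y^0)$. If $z$ is continuous and
$z(t)=y^0+\int_0^tf(\tau,z(\tau),u(\tau))\,d\tau+r(t)$, then
$\|z-y\|\le e^{nE}\|r\|$.
\item[(ii)] For every $\eta>0$ there is a continuous $\tilde f\in\mathcal C^s_E$
whose solutions differ from those of $f$ by at most $\eta$, uniformly in $u$ and
$y^0$.
\end{enumerate}
\end{lemma}

\section{Fourier neural operator for CODE}\label{sec:fno}
\subsection{Definition}
A measurable control is not determined by grid values, and finitely many Fourier
coefficients of $u$ do not even determine $\int u^2$ approximately. We therefore
use the FNO in its function space form, with finitely many modes.

\begin{defn}[FNO]
An FNO is a map
$\cN=\mathcal Q\circ\mathcal L_{\bar L}\circ\dots\circ\mathcal L_1\circ\mathcal R$,
applied to the function $t\mapsto(u(t),y^0)$. The maps $\mathcal R$ and
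$\mathcal Q$ are pointwise and linear, and for $v:\T\to\R^{d_v}$,
\[
 \mathcal L_j(v)(t)=\sigma\Big(W_jv(t)+b_j(t)+\sum_{|k|\le N}P_j(k)\hat v(k)e^{ikt}\Big),
 \qquad P_j(-k)=\overline{P_j(k)} .
\]
The activation $\sigma$ is Borel and locally bounded, and the biases $b_j$ are
bounded and Borel. In a \emph{ReLU FNO}, $\sigma(x)=\max\{x,0\}$ and the biases
are affine in $t$. As in \cite{KLM,ZRS}, the depth is $\bar L$, the lift is $d_v$
and the width is $(2N+1)d_v$. By the size we mean the product of these three
numbers.
\end{defn}

\begin{defn}[Type and error]
The layer $\mathcal L_j$ \emph{transforms} a channel if the corresponding column
of some $P_j(k)$ is non-zero. A layer that transforms a channel is a
\emph{Fourier layer}. The FNO has \emph{type} $(L,w,N)$, with $w\ge1$ and
$N\ge0$, if its cut-off is $N$ and it has at most $L$ Fourier layers, each
transforming at most $w$ channels. We always write $m=w(2N+1)$, and
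\[
 \err(\cN,f)=\sup_{u\in\mathcal U,\ y^0\in Y^0}
 \|\cN(u,y^0)-y(\cdot;u,y^0)\|_{L^\infty(J)} .
\]
\end{defn}

Every FNO has type $(\bar L,d_v,N)$. Lower bounds in terms of $L$, $w$ and $m$
thus also hold in terms of depth, lift and width.

\subsection{Finite neural network approximation}
We describe networks as programs, in the manner of narrow deep networks
\cite{HS}. A \emph{register} holds a real function of $t\in\T$. A \emph{local
instruction} overwrites one register by an affine function of the registers and
of $t$, or by the positive part of such a function. A \emph{Fourier instruction}
selects some registers, and overwrites any number of registers by convolutions of
the selected ones with real trigonometric polynomials of degree at most $N$.

\begin{lemma}[Programs]\label{lem:prog}
A program with $R$ registers is realized by a ReLU FNO of lift $2R$ with one
layer per instruction. Each selected register accounts for two transformed
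channels. For every $\eta>0$, local instructions and a bounded number of
additional registers suffice for each of the following tasks.
\begin{enumerate}
\item[(i)] Evaluate a continuous function on $[-B,B]^k$ with error $\eta$. If the
function is $\Lambda$-Lipschitz, this takes at most $C(k)(1+B\Lambda/\eta)^k$
instructions.
\item[(ii)] Given a register $g$ with $|g|\le B$ on $J$ and a union $A\subset J$
of $r$ intervals, produce a register that is bounded by $B$, vanishes outside
$A$, and equals $g$ on $A$ except on a set of measure $\eta$. This takes $O(r)$
instructions.
\end{enumerate}
\end{lemma}

\subsection{Multilevel iteration of the CODE}
Split the cube $[-\delta,\delta]^n$ into $2^{jn}$ equal subcubes. Let
$\mathcal I_j$ be continuous piecewise Lagrange interpolation of degree $s$ in
each variable, at the $(s2^j+1)^n$ equispaced \emph{nodes of level $j$}. These
node sets are nested. If $\|g\|_{W^{s,\infty}}\le E$, the standard interpolation
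estimate \cite[Section 3.1]{Ciarlet} reads
\begin{equation}\label{eq:interp}
 \|g-\mathcal I_jg\|_\infty\le C(\delta2^{-j})^s,\qquad
 \Lip(g-\mathcal I_jg)\le C(\delta2^{-j})^{s-1}.
\end{equation}
Let $\Pi_\delta$ be the componentwise projection onto the cube. The following
scheme averages the fine spatial details of $f$ over long time intervals and the
coarse ones over short intervals.

\begin{alg}[Multilevel iteration]\label{alg:ml}
Fix an integer $K\ge1$, a power of two $\tau_0\le2^{-K(n+1)}$ and radii
$\delta_0,\dots,\delta_{L-1}$. For $0\le j\le K$ put $\tau_j=2^{jn}\tau_0$, and
split $J$ into \emph{intervals of level $j$} of length $\tau_j$. Let $I_j(t)$ be
the one that contains $t$, and let $[t]_j$ be its left endpoint.

\noindent\textbf{Input:} $u\in\mathcal U$ and $y^0\in Y^0$. Set $y_0(t)=y^0$. For
$k=0,\dots,L-1$, with $\delta=\delta_k$:
\begin{enumerate}
\item[(1)] Put $F(t,z)=f(t,y_k(t)+z,u(t))$ for $|z|\le\delta$. Interpolating in
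$z$, put $F_0=\mathcal I_0F$ and $F_j=(\mathcal I_j-\mathcal I_{j-1})F$ for
$1\le j\le K$.
\item[(2)] For each interval $I$ of level $j$ compute
$\bar F_{j,I}=|I|^{-1}\int_IF_j(t,\cdot)\,dt$.
\item[(3)] Define $y_{k+1}$ by $y_{k+1}(0)=y^0$ and
\[
 \dot y_{k+1}(t)=\sum_{j=0}^K\bar F_{j,I_j(t)}\big(\zeta([t]_j)\big),
 \qquad\zeta=\Pi_\delta(y_{k+1}-y_k).
\]
\end{enumerate}
\textbf{Output:} $y_L$.
\end{alg}

Step (3) is an explicit recursion on the grid $\tau_0\Z\cap J$, and its result is
linear between grid points. Only step (2) needs a Fourier layer.

\begin{thm}[Convergence of the iteration]\label{thm:conv}
There is $K_0=K_0(n,s,E,L)$ such that for $K\ge K_0$ one can choose radii
$\tau_0\le\delta_k\le\max\{E,1\}$, independently of $f$, $u$ and $y^0$, for which
\[
 \|y-y_L\|\le CK^C\big(\tau_0+2^{-KS_L}\big)\qquad\text{for all }f\in\mathcal C^s_E .
\]
\end{thm}

\section{Quantitative approximation theorems}\label{sec:main}
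\begin{thm}[Layers, channels and modes]\label{thm:main}
For $w\ge1$, $N\ge0$ and $m=w(2N+1)$ put
\[
 \Theta=w^{-S_L/n}+m^{-S_L/(n+1)}+m^{-1}.
\]
\begin{enumerate}
\item[(i)] For every $f\in\mathcal C^s_E$ there is a ReLU FNO $\cN$ of type
$(L,w,N)$ and lift at most $Cm$ with
$\err(\cN,f)\le C(\log 3m)^C\,\Theta$. If $f$ is Lipschitz in all variables, the
size of $\cN$ is bounded by a polynomial in $m$.
\item[(ii)] There is an autonomous $f^*\in\mathcal C^s_E$, independent of $L$,
$w$ and $N$, such that every FNO $\cN$ of type $(L,w,N)$ satisfies
$\err(\cN,f^*)\ge c\,\Theta$.
\end{enumerate}
\end{thm}

Modes and channels are thus interchangeable as long as $2N+1\le w^{1/n}$. Beyond
this point, additional modes cannot reduce the error below $cw^{-S_L/n}$. Taking
$N=0$ in (i) and $w=d_v$ in (ii) gives the optimal width.

\begin{cor}[Optimal width]\label{cor:width}
The least width with which $L$ Fourier layers achieve the error $\varepsilon$ for
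every $f\in\mathcal C^s_E$ is, up to constants and powers of
$\log(1/\varepsilon)$,
\[
 \varepsilon^{-\max\{1,\ (n+1)/(s+s^2+\dots+s^L)\}} .
\]
\end{cor}

For $n=100$, $s=2$ and $L=1,\dots,6$, the exponents are approximately $50.5$,
$16.8$, $7.2$, $3.4$, $1.6$ and $1$. In general the exponent $1$ is reached after
exactly $n+1$ Fourier layers if $s=1$, and after $\log_sn+O(1)$ if $s\ge2$.

The function $f^*$ is merely continuous in the control. The next theorem shows
that this roughness is not the reason why depth is needed.

\begin{thm}[Smooth right-hand sides]\label{thm:smooth}
Let
\[
 \beta=\frac{s+\dots+s^{L-1}}{n}+\frac{s^L}{\min\{n,n_u\}} .
\]
Then, for all $w\ge1$,
\[
 c\,w^{-\beta}\le\sup_{f\in\mathcal W^s_E}\ \inf_{N\ge0}\
 \inf_{\cN\text{ of type }(L,w,N)}\err(\cN,f)\le C\,w^{-\beta}.
\]
The upper bound is attained by ReLU FNOs, and the lower bound holds for
autonomous $f$.
\end{thm}

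Here every additional Fourier layer improves the rate, even for a scalar
equation. Finally we fix the lift, as the GELU construction of \cite{ZRS} does.

\begin{thm}[Fixed lift]\label{thm:picard}
There is $d_0=d_0(n,n_u)$ with the following property. Fix $d_v\ge d_0$ and one
of the classes $\mathcal C^s_E$, $\mathcal W^s_E$. Let $L(\varepsilon)$ be the
least $L$ such that every $f$ in the class admits an FNO with lift $d_v$, at most
$L$ Fourier layers and error at most $\varepsilon$. As $\varepsilon\to0$,
\[
 L(\varepsilon)\asymp\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}
 \quad\text{if }s=1,\qquad
 L(\varepsilon)\asymp\log\log(1/\varepsilon)\quad\text{if }s\ge2,
\]
with constants depending only on $n,n_u,s,E,d_v$. ReLU FNOs attain both rates,
and for $s=1$ they do so by the Picard iteration.
\end{thm}

\begin{bmk}[Scope]
The lower bounds concern the worst case over measurable controls. They say
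nothing about a ball of $H^l$, where a few linear measurements already determine
the control approximately. The upper bounds in Theorems~\ref{thm:main} and
\ref{thm:smooth} use a lift larger than $w$. We do not claim that the number of
pointwise layers, and hence the total size, is optimal.
\end{bmk}

\section{Application to inverse parameter estimation}\label{sec:inv}
In \cite{ZRS} the FNO serves as the forward model for estimating parameters from
measurements at finitely many times. One might hope that so few outputs are
easier to predict than a trajectory. However, the two dimension-dependent terms
of $\Theta$ already occur for a single measurement time. Consider
\[
 \dot y=f^*(y,u)+2x\,\mathbf 1_{(1/2,1]}(t),\qquad x\in\R^n,
\]
with the measurement $y(1)$. The surrogate receives $x$ as a further constant
input.

\begin{cor}
Let $\cN$ have type $(L,w,N)$. There are an experiment $(u,y^0)$ and a true
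parameter with $|x^\dagger|\ge c\,(w^{-S_L/n}+m^{-S_L/(n+1)})$ such that the
surrogate, evaluated at $x=0$, reproduces the noise-free measurement exactly.
\end{cor}

\begin{proof}
Apply Lemmata~\ref{lem:pure}, \ref{lem:channels} and \ref{lem:width} to
$\cN(\cdot,\cdot,0)$. They give $y^0$ and a control $u$ vanishing on $(1/2,1]$
for which $x^\dagger:=\cN(u,y^0,0)(1)-y(1/2)$ has the stated size. Since
$f^*(\cdot,0)=0$, the true measurement is
$y(1/2)+x^\dagger=\cN(u,y^0,0)(1)$.
\end{proof}

A stopping rule based on the data misfit of this experiment cannot detect the
bias, and repeating the experiment does not remove it.

\section{Summary and future work}
For CODEs with measurable controls, we determined how the optimal error of an FNO
depends on its Fourier layers, transformed channels and modes. In high dimension,
a moderate width requires that the trajectory be localized step by step, and the
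number of steps is governed by $s+\dots+s^L$.

Three questions remain. If the lift is the only constraint, its optimal exponent
for $\mathcal C^s_E$ lies between $n/S_L$ and $\max\{1,(n+1)/S_L\}$, and we do
not know its value. We also do not know the analogue of
Corollary~\ref{cor:width} for $\mathcal W^s_E$. Finally, the mean-square error
over random controls may obey a different law.

\appendix
\section{Proof of well-posedness and of the network emulation}
\begin{proof}[Proof of Lemma~\ref{lem:wp}]
The function $f$ is bounded and $nE$-Lipschitz in $y$. Part (i) follows from
Carath\'eodory's theorem \cite[Appendix C]{Sontag} and Gronwall's inequality. For
(ii), extend $f$ by zero in $t$ and mollify in $t$. The result is continuous and
lies in $\mathcal C^s_E$. All solutions stay in $B=[-1-E,1+E]^n$, and the
mollifications converge to $f$ in $L^1(J;C(B\times U))$. Now apply (i).
\end{proof}

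\begin{proof}[Proof of Lemma~\ref{lem:prog}]
Store each register as the difference of two channels and use
$x=\sigma(x)-\sigma(-x)$. For (i) it suffices to treat a $\Lambda$-Lipschitz
function $g$, since these are dense. If $G$ is an $\eta/(2\Lambda)$-net of the
cube, then $\max_{x\in G}(g(x)-\Lambda|\cdot-x|)$ is within $\eta$ of $g$. The
maximum can be accumulated term by term. For (ii), accumulate a piecewise linear
$\chi:\T\to[0,1]$ that vanishes outside $A$ and equals $1$ on $A$ except on a set
of measure $\eta$. Then compute $\max\{-B\chi,\min\{g,B\chi\}\}$.
\end{proof}

\section{Proof of the upper bounds}
By Lemma~\ref{lem:wp}(ii), we may take $f$ continuous whenever we construct a
network.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
In this proof, $\lesssim$ hides a factor $CK^C$. We show by induction on $k$
that, with $S=S_k$,
\begin{equation}\label{eq:inv}
 \|y-y_k\|\lesssim\tau_0+2^{-KS},\qquad
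 \omega(y-y_k;\tau_j)\lesssim\tau_0+\tau_j2^{-jS}\quad(0\le j\le K).
\end{equation}
For $k=0$ this follows from $|\dot y|\le E$, and we take $\delta_0=\max\{E,1\}$.
For $k\ge1$ we let $\delta_k$ be the first bound in \eqref{eq:inv}, including its
hidden factor. It lies in $[\tau_0,1]$ if $K_0$ is large.

Assume \eqref{eq:inv} and put $S'=s(S+1)$. Let $A_j$ and $\Lambda_j$ be the
suprema over $t$ of the sup-norm and of the Lipschitz constant of $F_j(t,\cdot)$.
Since $\delta2^{-j}\lesssim\tau_0+2^{-j(S+1)}$, the estimate \eqref{eq:interp}
gives $\Lambda_j\le C$ and
\begin{equation}\label{eq:levels}
 A_j\lesssim\tau_0+2^{-jS'},\qquad
 \Lambda_j\lesssim\tau_0+2^{-j(S+1)(s-1)},\qquad
 \|F-\mathcal I_KF\|_\infty\lesssim\tau_0+2^{-KS'} .
\end{equation}

\emph{Consistency.} Replacing $\zeta(t)$ by $\zeta([t]_j)$ changes
$F_j(t,\zeta(t))$ by at most $\Lambda_j\omega(\zeta;\tau_j)$. The function
$\bar F_{j,I_j(t)}(\zeta([t]_j))-F_j(t,\zeta([t]_j))$ is bounded by $2A_j$ and
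has mean zero on each interval of level $j$. Hence, for $[a,b]\subset J$,
\[
 \Big|\int_a^b\big(\dot y_{k+1}(t)-F(t,\zeta(t))\big)dt\Big|
 \le(b-a)\eta+\Omega(b-a),
\]
where
\[
 \eta=\|F-\mathcal I_KF\|_\infty+\sum_{j=0}^K\Lambda_j\omega(\zeta;\tau_j),
 \qquad\Omega(\tau)=4\sum_{i=0}^KA_i\min\{\tau_i,\tau\}.
\]

\emph{Stability.} Put $e=y_{k+1}-y$. As $\|y-y_k\|\le\delta$, we have
$\dot y=F(t,\Pi_\delta(y-y_k))$, and therefore $|F(t,\zeta)-\dot y|\le nE|e|$.
Gronwall's inequality and $\tau\Omega(1)\le\Omega(\tau)$ yield
\begin{equation}\label{eq:stab}
 \|e\|\le C(\eta+\Omega(1)),\qquad
 \omega(e;\tau)\le C(\tau\eta+\Omega(\tau))\quad(0\le\tau\le1).
\end{equation}

\emph{Closing the estimate.} The sequence $2^{-iS'}\tau_i$ is geometric, so on
$0\le i\le j$ it is largest at an endpoint. With \eqref{eq:levels} we obtain
\begin{equation}\label{eq:Omega}
 \Omega(\tau_j)\lesssim\tau_0+\tau_j2^{-jS'},\qquad
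 \Omega(1)=\Omega(\tau_K)\lesssim\tau_0+2^{-KS'} .
\end{equation}
Consequently
\[
 \omega(\zeta;\tau_j)\le\omega(y-y_k;\tau_j)+\omega(e;\tau_j)
 \lesssim\tau_0+\tau_j2^{-jS}+\tau_j\eta .
\]
Because $\tau_0\le2^{-K(n+1)}$, we have $\tau_j\le2^{-K}$ and
\[
 2^{-j(S+1)(s-1)}\,\tau_j2^{-jS}=\tau_02^{j(n+1-S')}\le\tau_0+2^{-KS'} .
\]
Inserting these bounds into the definition of $\eta$ gives
$\eta\lesssim\tau_0+2^{-KS'}+2^{-K}\eta$. For large $K_0$ the last term can be
absorbed. Now \eqref{eq:stab} and \eqref{eq:Omega} give \eqref{eq:inv} for $k+1$.
\end{proof}

The next lemma lets one channel carry the integrals over many intervals.

\begin{lemma}\label{lem:trig}
Let $I\subset J$ be an interval and $\rho,\eta\in(0,1]$. There is a real
trigonometric polynomial $p$ of degree at most $C\rho^{-1}\log(3/(\rho\eta))$
such that $|p-1|\le\eta$ on $I$, and $|p|\le\eta$ at all points of $J$ at
distance at least $\rho$ from $I$.
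\end{lemma}

\begin{proof}
Let $Q=\lceil8\pi/\rho\rceil$. The polynomial
$(\sin(Qt/2)/(Q\sin(t/2)))^{2r}$ has degree less than $rQ$. It is at least
$4^{-r}$ for $|t|\le1/Q$ and at most $16^{-r}$ for $\rho/2\le|t|\le\pi$. After
normalization to integral one, its mass outside $[-\rho/2,\rho/2]$ is at most
$\pi Q4^{-r}$. Take the least $r$ for which this is at most $\eta$, and convolve
with the indicator of $I+[-\rho/2,\rho/2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $\lambda=\log3m$ and let $c_1\in(0,1)$ be a small constant. Let $1/\tau_0$ be
the largest power of two not exceeding $c_1m/\lambda^2$. Let $K$ be the largest
integer with $2^{Kn}\le c_1w$ and $2^{K(n+1)}\le1/\tau_0$. If $K<K_0$, then $w$
is bounded, $\Theta\ge c$, and the zero network suffices. Otherwise
Theorem~\ref{thm:conv} gives $\|y-y_L\|\le C\lambda^C\Theta$. We emulate
Algorithm~\ref{alg:ml} with the working precision $\eta=(3m)^{-C_1}$.

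\emph{The Fourier instruction.} Step (2) needs the integrals of $F(\cdot,z)$ over
the intervals of level $j$, for all nodes $z$ of level $j$ and all $j$. Put
$\rho=\min\{1,C_2\lambda/(2N+1)\}$. Colour the intervals of level $j$
periodically with $1+\lceil\rho/\tau_j\rceil$ colours, so that intervals of the
same colour have distance at least $\rho$. For each level, node, colour and
component, let a register $g$ hold that component of $F(\cdot,z)$, restricted to
the intervals of that colour. The number of these registers is at most
\[
 \sum_{j=0}^Kn(s2^j+1)^n(2+\rho/\tau_j)\le C2^{Kn}+CK\rho/\tau_0\le w/2,
\]
provided $c_1$ is small in terms of $C_2$.

One Fourier instruction writes the real and imaginary parts of
$\hat g(k)e^{ikt}$, $0\le k\le N$, into at most $m$ registers. Multiplication by
$e^{-ikt}$ makes $\hat g(k)$ available at every time $t$, and with it $\int pg$
for every $p$ of degree at most $N$. If $\rho=1$, each colour occurs at most once
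and we take $p=1$. If $\rho<1$ and $C_2$ is large in terms of $C_1$, the
polynomial of Lemma~\ref{lem:trig} has degree at most $N$. In both cases we
obtain the required integrals with error at most $E\eta$.

\emph{The local instructions.} We store the grid values of $y_k$ and $y_{k+1}$
and the $O(K/\tau_0)$ integrals, which takes $O(m)$ registers. It remains to
evaluate $y_k(t)$ from its grid values, to form the registers $g$, and to run the
recursion (3). This takes polynomially many affine operations, restrictions to
unions of intervals, and evaluations of functions of boundedly many variables.
These functions are $f$, products, sines, cosines, hat functions, $\Pi_\delta$
and the Lagrange basis functions. All arguments, and all Lipschitz constants
other than those of $f$ in $t$ and $v$, are bounded by $Cm^C$. We carry out each
operation with precision $\eta$ by Lemma~\ref{lem:prog}.

For each $t\in J$, compare the registers with the exact algorithm. The right-hand
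side of (3) is Lipschitz in the earlier grid values, with constant
$\sum_j\Lambda_j\le CK$. By the discrete Gronwall inequality, the recursion
amplifies errors by at most $Cm^Ce^{CK}$, which is polynomial in $m$ since
$2^K\le m$. The other steps amplify errors by at most $Cm^C$ as well. After $L$
iterations the output is therefore within $Cm^C\eta$ of $y_L$, with $C$
independent of $c_1$, $C_1$ and $C_2$. We choose $C_1$ so that this is at most
$1/m$, then $C_2$, and then $c_1$. If $f$ is Lipschitz in all variables,
Lemma~\ref{lem:prog} bounds the number of instructions by a polynomial in $m$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smooth}]
We may assume that $w$ is large, and we use a scheme with a single level. Suppose
that $y_k$ is Lipschitz, $\|y-y_k\|\le\delta$, and
\[
 \Big|f(t,y_k(t)+z,u(t))-\sum_{i\le w/4}g_i(t)\ell_i(t,z)\Big|\le\eta
 \qquad(t\in J,\ |z|\le\delta).
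\]
Here the $g_i$ are bounded scalar functions and the $\ell_i$ are Lipschitz
functions that do not depend on $u$. Split $J$ into intervals $I$ of length
$\tau$ with left endpoints $t_I$. On $I$ put
\[
 \dot y_{k+1}=\sum_i\Big(\frac1\tau\int_Ig_i\Big)\ell_i(t_I,\zeta(t_I)),\qquad
 \zeta=\Pi_\delta(y_{k+1}-y_k),\qquad y_{k+1}(0)=y^0 .
\]
The path $\zeta$ is Lipschitz uniformly in $\tau$, $u$ and $y^0$. The consistency
and stability steps above therefore give $\|y-y_{k+1}\|\le C\eta+O(\tau)$, and we
take $\tau$ so small that the second term is at most $\eta$. With two colours
and a sufficiently large $N$, the preceding proof emulates this step to any
accuracy, using one Fourier layer that transforms at most $w$ channels.

Interpolation in $z$ gives $\eta=C(\delta w^{-1/n})^s$. In the first step, where
$y_0=y^0$ and $\delta=E$, we may interpolate in the control variable instead.
Then $g_i(t)$ is a Lagrange basis function evaluated at $u(t)$, and
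$\ell_i(t,z)=f(t,y^0+z,v_i)$ for the corresponding node $v_i\in U$. This gives
$\eta=Cw^{-s/n_u}$. We thus obtain the error bounds
$\delta_1=Cw^{-s/\min\{n,n_u\}}$ and $\delta_{k+1}=C(\delta_kw^{-1/n})^s$, whence
$\delta_L\le Cw^{-\beta}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:picard}]
Here the constants do not depend on $L$. If $g$ vanishes outside $J$, then
$\int_0^tg=\int_\T\mathbf 1_J(t-\tau)g(\tau)\,d\tau$ for $t\in J$. Since
$\mathbf 1_J$ is an $L^1$-limit of trigonometric polynomials, one Fourier
instruction and Lemma~\ref{lem:prog}(ii) integrate bounded registers to any
accuracy. Hence any finite sequence of integrations and continuous pointwise
operations on uniformly bounded functions can be emulated to any accuracy, with
one Fourier layer per integration. Both schemes below keep $O(n^2+n_u)$
registers.

The $L$-th Picard iterate has error at most $E(nE)^L/L!$. This settles the case
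$s=1$.

Let $s\ge2$. Then $D_yf$ is a uniform limit of difference quotients, so it is
continuous. Write $f(z)=f(t,z(t),u(t))$ and $A(z)=D_yf(t,z(t),u(t))$. We store a
path $z$ with $z(0)=y^0$, a matrix path $\Phi$ with $\Phi(0)=\mathrm{Id}$, and
their derivatives. Put
\[
 r=f(z)-\dot z,\qquad R=A(z)\Phi-\dot\Phi,\qquad\varrho=\|r\|+\|R\| .
\]
By Gronwall's inequality, $\Phi$ is within $C\varrho$ of the fundamental matrix
of $A(z)$. So for $\varrho$ below a small constant, all stored paths and
$\Phi^{-1}$ are bounded by $C$. With two integrations we compute
\begin{align*}
 p&=\int_0^t\Phi^{-1}r, & z_+&=z+\Phi p, & \dot z_+&=\dot z+\dot\Phi p+r,\\
 X&=\int_0^t\Phi^{-1}\tilde R, & \Phi_+&=\Phi(\mathrm{Id}+X), &
 \dot\Phi_+&=\dot\Phi(\mathrm{Id}+X)+\tilde R,
\end{align*}
where $\tilde R=A(z_+)\Phi-\dot\Phi$ satisfies $\|\tilde R\|\le C\varrho$. The
new residuals are
\[
 r_+=\big(f(z+\Phi p)-f(z)-A(z)\Phi p\big)+Rp,\qquad R_+=\tilde RX,
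\]
so $\varrho_+\le C\varrho^2$. A bounded number of Picard steps, first for $z$ and
then for $\Phi$, brings $\varrho$ below any prescribed constant. After $k$
further updates we have $\varrho\le2^{-2^k}$, and $\|z-y\|\le C\varrho$ by
Lemma~\ref{lem:wp}. Thus $2\log_2\log_2(1/\varepsilon)+C$ Fourier layers suffice.
\end{proof}

\section{Proof of the lower bounds}
In this appendix $f\in\mathcal C^s_E$ is autonomous and $f(\cdot,0)=0$. We say
that $f$ \emph{offers} a vector field $g$ if $g=f(\cdot,v)$ for some $v\in U$. We
fix one such $v$ for each offered field and identify the two. We also fix a
smooth function $\psi$ that equals $1$ on $[-1/4,1/4]^n$ and is supported in
$(-1/2,1/2)^n$.

To define $f^*$, let $\mathcal B$ be the set of vector fields supported in
$[-3,3]^n$ with $W^{s,\infty}$-norm at most $E$. It is convex, and it is compact
in the sup-norm. Like every non-empty compact metric space, it is the image of
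the Cantor set under a continuous map $G$. Place the Cantor set in $[1/2,1]$ with
these endpoints, put $G=0$ on $[-1,0]$, and extend $G$ affinely across the gaps.
Then
\[
 f^*(y,v)=G(v_1)(y)
\]
belongs to $\mathcal C^s_E$ and offers every field in $\mathcal B$.

\subsection{Transcripts and relaxed controls}
Fix an FNO $\cN$ of type $(L,w,N)$ and an initial value. Let $a_k\in\R^m$ list
the real Fourier coefficients of order at most $N$ of the channels that the
$k$-th Fourier layer transforms. We pad with zeros if there are fewer channels or
layers. We call $(a_1,\dots,a_L)$ the \emph{transcript} of the control.

By induction over the layers, the transformed channels have the form
$\phi_k(t,u(t);a_1,\dots,a_{k-1})\in\R^w$. The map $\phi_k$ depends only on $\cN$
and $y^0$, and it is bounded and Borel in its first two arguments. In the same
way, the output at time $t$ is a function of $t$, $u(t)$ and the transcript. We
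use no other property of the network.

A \emph{relaxed control} $\mu$ assigns to each time $t$ a probability vector
$(\mu_p(t))$ on a fixed finite set $\{v_p\}\subset U$. It is measurable in $t$
and concentrated at $0$ outside $J$. Its trajectory $y_\mu$ solves
$\dot y=\sum_p\mu_p(t)f(y,v_p)$. Its transcript is defined recursively: $a_k$
lists the Fourier coefficients of
$\sum_p\mu_p(t)\phi_k(t,v_p;a_1,\dots,a_{k-1})$.

Two relaxed controls form a \emph{confusing pair with gap $\Delta$} on an
interval $I\subset J$ of positive length if they have the same transcript, both
are concentrated at $0$ on $I$, and their trajectories, which are constant on
$I$, have distance at least $\Delta$ there.

\begin{lemma}[Purification]\label{lem:pure}
If there is a confusing pair with gap $\Delta$ on $I$, then some
$u\in\mathcal U$ vanishing on $I$ has error at least $\Delta/3$ at any prescribed
$t\in I$. Moreover, $\err(\cN,f)\ge\Delta/3$.
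\end{lemma}

\begin{proof}
We use the following theorem of \cite{DWW}. Given finitely many integrable
functions $g$ on an interval and measurable weights $\mu_p\ge0$ with
$\sum_p\mu_p=1$, there is a measurable partition $(A_p)$ of the interval with
$\int_{A_p}g=\int\mu_pg$ for all $p$ and all $g$.

Let $\mu$ be a member of the pair and $a$ its transcript. Split $J\setminus I$
into intervals of length at most $\tau$. On each of them apply the theorem to the
components of $f(y_\mu(t),v_p)$, and to the products of the components of
$\phi_k(t,v_p;a_1,\dots,a_{k-1})$ with the $2N+1$ real Fourier modes. Put $u=v_p$
on $A_p$, and $u=0$ on $I$ and outside $J$. By induction on $k$, the control $u$
has the transcript $a$. Also, $y_\mu$ satisfies the integral equation for $u$
with a residual of at most $2E\tau$. By Lemma~\ref{lem:wp}, the trajectory of $u$
tends to $y_\mu$ as $\tau\to0$.

Doing this for both members gives two controls whose outputs coincide on $I$ and
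whose trajectories have distance at least $2\Delta/3$ there.
\end{proof}

\begin{lemma}[The term $m^{-1}$]\label{lem:floor}
For $f^*$ and $y^0=0$ there is a confusing pair with gap $c/m$.
\end{lemma}

\begin{proof}
Choose $\alpha\le1/2$ with $\pm\alpha\psi e_1\in\mathcal B$. Split $[0,1/2]$ into
$Lm+1$ equal slots, and let $\theta\in[-1,1]^{Lm+1}$. On the first third of slot
$i$ give the fields $\pm\alpha\psi e_1$ the weights $(1\pm\theta_i)/2$. On the
last third give them the weights $(1\mp\theta_i)/2$. Use the control $0$
elsewhere.

Insert the transcript of $\theta=0$ into $\phi_1,\dots,\phi_L$. The condition
that $\theta$ has this same transcript then consists of $Lm$ homogeneous linear
equations, so it has a solution with $|\theta|=1$. On the middle third of some
slot, the trajectories of this $\theta$ and of $0$ have distance
$\alpha/(6(Lm+1))$.
\end{proof}

\subsection{The bound in terms of channels}
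On $\R^D$ we use the normalized pairing
$\langle\theta,\theta'\rangle=D^{-1}\sum_p\theta_p\theta'_p$. Call a vector
$\chi\in\R^D$ \emph{blocked} by a subspace $V$ if there is no $\theta\perp V$
with $|\theta|\le1$ and $\langle\theta,\chi\rangle=1/4$.

\begin{lemma}[A rigid sign matrix]\label{lem:rigid}
There is $C_0=C_0(n)$ such that for all $W\ge1$ and $D\ge C_0W$ some matrix
$H\in\{\pm1\}^{D\times D}$ has the following property. Every subspace of
dimension at most $W$ blocks at most $D/(2n)$ rows of $H$.
\end{lemma}

\begin{proof}
By duality, a blocked row has normalized $\ell_1$-distance less than $1/4$ from
$V$. Put $R=\lceil D/(2n)\rceil$. If $R$ rows are blocked, the submatrix that they
form differs in at most $RD/4$ entries from the sign pattern of a matrix of rank
at most $W$, where zero counts as negative. The entries of such a matrix are $RD$
quadratic polynomials in $k=W(R+D)$ variables.

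Warren's bound \cite{Warren}, in the form stated in \cite{BHLM}, says that
$r\ge k$ polynomials of degree at most $d$ in $k$ variables have at most
$2(2edr/k)^k$ such sign patterns. Since $k/(RD)\le4n/C_0$, there are at most
$e^{RD/16}$ patterns if $C_0$ is large. By Hoeffding's inequality, a uniformly
random $R\times D$ sign matrix is within $RD/4$ entries of a given pattern with
probability at most $e^{-RD/8}$. So a uniformly random $H$ fails with probability
at most $2^De^{-RD/16}$, which is less than $1$ for large $C_0$.
\end{proof}

Let $M$ be the least integer with $D:=M^n\ge C_0Lw$. Take $H$ from
Lemma~\ref{lem:rigid} with $W=Lw$, and index its rows by $(\Z/M\Z)^n$. For
$x\in\Z^n$ let $H_x$ be the row of the residue of $x$. For parameters
$0<\alpha\le1/2$ and $1\le\nu\le n$ put
\[
 \ell=\frac1{2n(L+1)},\quad\gamma=\frac{\alpha\ell}8,\quad h_0=1,\quad
 h_1=\gamma D^{-1/\nu},\quad h_{k+1}=\frac{\gamma h_k^s}M\ \ (k\ge1),\quad
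 r_k=\gamma h_k^s .
\]
Then $Mh_{k+1}\le r_k$ for all $k\ge0$, and
\begin{equation}\label{eq:rL}
 r_L=\gamma^{1+S_L}D^{-S_{L-1}/n-s^L/\nu}.
\end{equation}
For $1\le i\le n$, $1\le k\le L$ and $1\le p\le D$ define the fields
\begin{equation}\label{eq:fields}
 g^\pm_{0,i}=\pm\alpha\psi e_i,\qquad
 g^\pm_{k,i,p}(y)=\pm\alpha h_k^s\sum_{x\in\Z^n,\ |h_kx|\le1}H_{x,p}\,
 \psi(y/h_k-x)\,e_i .
\end{equation}
They do not depend on $N$ or on the network.

\begin{lemma}[Channels]\label{lem:channels}
If $f$ offers the fields \eqref{eq:fields} and $y^0=0$, then there is a confusing
pair with gap $2r_L$ on $(1/2,1]$.
\end{lemma}

\begin{proof}
Split $[0,1/2]$ into consecutive stages $0,\dots,L$, and split stage $k$ into
intervals $I_{k,1},\dots,I_{k,n}$ of length $\ell$. We parametrize relaxed
controls by a measurable function $\theta$ with $|\theta|\le1$. On $I_{0,i}$ it
is scalar, and $g^\pm_{0,i}$ has the weight $(1\pm\theta)/2$. On $I_{k,i}$ with
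$k\ge1$ it takes values in $\R^D$, and $g^\pm_{k,i,p}$ has the weight
$(1\pm\theta_p)/(2D)$. After time $1/2$ the control is $0$. The state rests
wherever $\theta=0$, and it always stays in $[-1/4,1/4]^n$.

We prove the following claim by induction on $k$.
\begin{quote}
There are $a_1,\dots,a_k$ and a cube $Q_k$ of side $2r_k$ such that every point
of $Q_k$ is reached at the end of stage $k$ by some $\theta$ that vanishes after
stage $k$ and whose transcript begins with $a_1,\dots,a_k$.
\end{quote}
For $k=0$ this holds because $r_0\le\alpha\ell$. For $k=L$, two opposite corners
of $Q_L$ give the lemma.

Assume the claim for $k-1$. With $a_1,\dots,a_{k-1}$ inserted,
$\phi_1,\dots,\phi_k$ are fixed functions of $(t,v)$. For $t\in I_{k,i}$ let
$V_t\subset\R^D$ be spanned by the vectors
\[
 \big(\varphi(t,g^+_{k,i,p})-\varphi(t,g^-_{k,i,p})\big)_{p\le D},
\]
where $\varphi$ runs through the $kw$ components of $\phi_1,\dots,\phi_k$. If
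$\theta(t)\perp V_t$, the averages of all these components at time $t$ are the
same as for $\theta(t)=0$.

The cube $Q_{k-1}$ contains $D$ lattice points $h_kx$ with distinct residues of
$x$. At each time, at most a fraction $1/(2n)$ of their rows is blocked by $V_t$.
Stage $k$ has length $n\ell$, so one of these points, say $h_kx$, has a row that
is blocked only on a set of times of measure at most $\ell/2$. At those times put
$\theta^*(t)=0$. At the other times let $\theta^*(t)$ be the vector of least
Euclidean norm with
\[
 \theta^*(t)\perp V_t,\qquad|\theta^*(t)|\le1,\qquad
 \langle\theta^*(t),H_x\rangle=1/4 .
\]
The property of being blocked and the vector $\theta^*$ depend semialgebraically
on the spanning vectors of $V_t$, so both are measurable in $t$.

Take the $\theta$ that reaches $h_kx$ by the induction hypothesis, and let $a_k$
be the $k$-th entry of its transcript. For $b\in[-1,1]^n$, redefine
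$\theta=b_i\theta^*$ on $I_{k,i}$. By induction over the Fourier layers,
$a_1,\dots,a_k$ do not change. During stage $k$ the speed is at most
$\alpha h_k$, so the state stays within $h_k/4$ of $h_kx$. Its velocity on
$I_{k,i}$ is therefore exactly $\alpha h_k^sb_i\langle\theta^*,H_x\rangle e_i$.
The $i$-th coordinate thus moves by $b_i$ times a number that is independent of
$b$ and at least $\alpha h_k^s\ell/8=r_k$. This proves the claim for $k$.
\end{proof}

\subsection{The bound in terms of width}
We need two counting lemmata. The first fixes the values of $m$ real functionals
exactly, while keeping many strategies nearly unchanged.

\begin{lemma}[Common fibre]\label{lem:fibre}
Let $\mathcal M$ be the convex hull of finitely many vectors $\pi_\xi$,
$\xi\in\mathcal A$. Let $A:\mathcal M\to\R^m$ be affine and $0<\eta<1$. Then
there are $\mathcal A'\subset\mathcal A$ with
$|\mathcal A'|\ge\eta^m|\mathcal A|$, and vectors
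$\pi'_\xi\in(1-\eta)\pi_\xi+\eta\mathcal M$ for $\xi\in\mathcal A'$, at all of
which $A$ takes the same value.
\end{lemma}

\begin{proof}
The set $Z=A(\mathcal M)$ is convex, of some dimension $d\le m$. Each set
$(1-\eta)A\pi_\xi+\eta Z$ is contained in $Z$ and has the fraction
$\eta^d\ge\eta^m$ of its $d$-dimensional volume. Hence some point of $Z$ lies in
at least $\eta^m|\mathcal A|$ of these sets.
\end{proof}

For a set $\mathcal A$ of words of length $R$ over $q$ letters, its
\emph{density} is $|\mathcal A|/q^R$. It \emph{shatters} a set of coordinates if
its projection onto these coordinates is surjective. Projection never decreases
the density.

\begin{lemma}[Karpovsky--Milman \cite{KM}]\label{lem:km}
If $\mathcal A$ has density greater than $e^{-R/(8q)}$, then it shatters a set of
at least $R/(2q)$ coordinates.
\end{lemma}

\begin{proof}
Let $\mathcal A'$ be the projection onto the first $R-1$ coordinates, and let
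$\mathcal A''\subset\mathcal A'$ consist of the words with all $q$ extensions in
$\mathcal A$. Then $|\mathcal A|\le(q-1)|\mathcal A'|+|\mathcal A''|$. If
$\mathcal A'$ shatters $B$, so does $\mathcal A$. If $\mathcal A''$ shatters $B$,
then $\mathcal A$ shatters $B\cup\{R\}$. Induction on $R$ gives
$|\mathcal A|\le\sum_B(q-1)^{R-|B|}$, summed over the shattered sets. If all of
them were smaller than $R/(2q)$, Chernoff's bound would limit the density to
$\mathbb P(\mathrm{Bin}(R,1/q)<R/(2q))\le e^{-R/(8q)}$.
\end{proof}

\begin{lemma}[Width]\label{lem:width}
For $f^*$ and $y^0=e_1$ there is a confusing pair with gap $cm^{-S_L/(n+1)}$ on
$(1/2,1]$.
\end{lemma}

\begin{proof}
The symbols $M,\ell,\gamma,h_k$ are defined afresh in this proof.

\emph{Step 1: players and strategies.} Let $M=\lceil C_3m^{1/(n+1)}\rceil$ with a
large constant $C_3$. Split $[0,1/2]$ into $M$ slots. Split each slot into
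$2(L+1)$ pieces of length $\ell=1/(4M(L+1))$, and assign them to $L+1$ players in
the order
\[
 0,1,\dots,L,L,\dots,1,0 .
\]
After time $1/2$ the control is $0$. Fix $\alpha\le1/2$ such that $1/\alpha$ is
an integer and $\alpha\|\psi\|_{W^{s,\infty}}\le E$. Put $\gamma=\alpha\ell/4$,
$h_0=1$ and $h_{k+1}=\gamma h_k^s$. Then $h_k/h_{k+1}$ is an even integer, and
$h_{L+1}=\gamma^{1+S_L}$. The set of \emph{sites} of player $k$ is
\[
 X_k=\{x\in h_k(2\Z^n+e_1):|x|\le2\}.
\]
A \emph{strategy} $\xi$ of player $k$ assigns two vectors
$\xi^1_{i,x},\xi^2_{i,x}\in\{\pm1\}^n$ to every slot $i$ and every site $x$. It
is a word over $q=4^n$ letters with coordinates $(i,x)$. In the $r$-th of its two
pieces of slot $i$, the player applies the field
\[
 \alpha h_k^s\sum_{x\in X_k}\xi^r_{i,x}\,\psi((y-x)/h_k)\in\mathcal B .
\]
A \emph{mixed strategy} is a probability vector on strategies. A choice of one
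mixed strategy for each player defines a relaxed control.

\emph{Step 2: the motion.} Let $p_k(i)$ be $y^0$ plus the displacement
accumulated in the pieces of the players $0,\dots,k-1$, up to the first piece of
player $k$ in slot $i$. These players do not act again until player $k$ has
finished its second piece. The total displacement caused by the players
$k,\dots,L$ is at most $\alpha h_k/2\le h_k/4$. So the state is within $h_k/4$ of
$p_k(i)$ during both pieces of player $k$, and the following holds whatever the
later players do.
\begin{itemize}
\item If $p_k(i)\in2h_k\Z^n$, player $k$ causes no motion in slot $i$.
\item If $p_k(i)\in X_k$, its $r$-th piece moves the state by exactly
$4h_{k+1}\,\mathbb E\,\xi^r_{i,p_k(i)}$, where $\mathbb E$ refers to its mixed
strategy.
\end{itemize}

\emph{Step 3: the induction hypothesis.} Put $\eta=1/(4L)$. For $k=0,\dots,L$ we
construct vectors $a_1,\dots,a_k$, fixed mixed strategies of the players
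$0,\dots,k-1$, and a set $T_k$ of at least $M(6q)^{-k}$ slots. For each player
$j\ge k$ we also construct a set $\mathcal A_j$ of strategies and mixed
strategies $\pi_\xi$, $\xi\in\mathcal A_j$, with convex hull $\mathcal M_j$. They
have the following properties.
\begin{enumerate}
\item[(a)] $\mathcal A_j$ has density at least $\eta^{km}$, and $\pi_\xi$ gives
$\xi$ a probability of at least $(1-\eta)^k$.
\item[(b)] Every choice from $\mathcal M_k\times\dots\times\mathcal M_L$ yields a
transcript that begins with $a_1,\dots,a_k$.
\item[(c)] The points $p_k(i)$ do not depend on this choice. They lie in $X_k$
for $i\in T_k$, and in $2h_k\Z^n$ otherwise.
\item[(d)] $\mathcal A_k$ shatters $\{(i,p_k(i)):i\in T_k\}$.
\end{enumerate}
For $k=0$ we take all slots and all strategies, and we let $\pi_\xi$ be the point
mass at $\xi$. Here $p_0(i)=e_1\in X_0$.

These properties give player $k$ full control of its moves. Indeed,
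$(1-\eta)^k\ge3/4$, so each entry of the mean of $\pi_\xi$ has the sign of the
corresponding entry of $\xi$ and modulus at least $1/2$. By (d), all sign
patterns occur on the coordinates $(i,p_k(i))$, $i\in T_k$. The support function
of the convex hull of these restricted means is therefore at least half the
$\ell_1$-norm, so this hull contains the centred cube of side $1$. Together with
Step 2, we obtain:
\begin{quote}
$(\ast)$ By choosing a mixed strategy in $\mathcal M_k$, player $k$ can prescribe
all its moves in the slots of $T_k$ arbitrarily in $[-2h_{k+1},2h_{k+1}]^n$. In
the other slots it causes no motion.
\end{quote}

\emph{Step 4: from $k<L$ to $k+1$.} Since $a_1,\dots,a_k$ are fixed, so is the
function $\phi_{k+1}$. The players own disjoint sets of times. Hence $a_{k+1}$ is
a constant plus a sum, over the players $j\ge k$, of linear functions of their
mixed strategies. Apply Lemma~\ref{lem:fibre} to each player $j\ge k+1$, and
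replace $\mathcal A_j$ and $\pi_\xi$ by the result. The new sets $\mathcal M_j$
lie in the old ones, and the contributions of these players to $a_{k+1}$ are
constant on them. Property (a) holds for $k+1$.

Put $B=\lfloor|T_k|/2\rfloor$, which is at least $|T_k|/3$ if $C_3$ is large. Let
$T'$ and $T''$ be the first and the last $B$ slots of $T_k$. For $i\in T''$ and
$g\in\{1,\dots,B\}^n$ define
\[
 x(i,g)=p_k(i)+2h_{k+1}g+h_{k+1}e_1 .
\]
This point is in $X_{k+1}$, because $p_k(i)\in h_k\Z^n\subset2h_{k+1}\Z^n$ and
$|x(i,g)|\le5/4+(M+1)\gamma\le2$. The pairs $(i,x(i,g))$ are $B^{n+1}$ distinct
coordinates of player $k+1$. The projection of $\mathcal A_{k+1}$ onto them has
density at least $\eta^{Lm}$. This exceeds $e^{-B^{n+1}/(8q)}$ if $C_3$ is large,
since $B\ge M(6q)^{-L}/3$.

By Lemma~\ref{lem:km}, $\mathcal A_{k+1}$ shatters a set of at least
$B^{n+1}/(2q)$ of these coordinates. For some $g$, this set contains $(i,x(i,g))$
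for at least $B/(2q)\ge M(6q)^{-k-1}$ slots $i$. Let $T_{k+1}$ be the set of
these slots.

Now use $(\ast)$ to fix the mixed strategy of player $k$. In the slots of $T'$ it
makes moves from $2h_{k+1}\{0,1\}^n$ that add up to $2h_{k+1}g$. In each slot of
$T_{k+1}$ its first move is $h_{k+1}e_1$ and its second move is $-h_{k+1}e_1$.
All its other moves are zero. This determines $a_{k+1}$, which gives (b).
Moreover, $p_{k+1}(i)=x(i,g)$ for $i\in T_{k+1}$, and
$p_{k+1}(i)\in2h_{k+1}\Z^n$ otherwise. This gives (c) and (d).

\emph{Step 5: conclusion.} For $k=L$ the whole transcript is fixed. By $(\ast)$,
player $L$ can still make all its moves in $T_L$ equal to $2h_{L+1}e_1$, or all
equal to $-2h_{L+1}e_1$. These two choices form a confusing pair with gap
\[
 8|T_L|h_{L+1}\ge cM\cdot M^{-1-S_L}\ge cm^{-S_L/(n+1)} .\qedhere
\]
\end{proof}

\subsection{Conclusion of the proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
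Take $\nu=n$ and $\alpha\le1/2$ with $\alpha\|\psi\|_{W^{s,\infty}}\le E$. The
fields \eqref{eq:fields} then lie in $\mathcal B$, so $f^*$ offers them. Since
$D\le Cw$, formula \eqref{eq:rL} gives $r_L\ge cw^{-S_L/n}$.
Lemmata~\ref{lem:channels}, \ref{lem:width} and \ref{lem:floor}, combined with
Lemma~\ref{lem:pure}, yield the three terms of $\Theta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:smooth} and
\ref{thm:picard}]
In this proof the constants do not depend on $L$. Take $\nu=\min\{n,n_u\}$. We
construct an autonomous $f\in\mathcal W^s_E$ that offers the fields
\eqref{eq:fields}.

Assign disjoint open cubes in $U$ to these fields. The $2n$ fields of stage $0$
receive cubes of side $1/(2n)$ in $\{v_1<0\}$. The other $2nLD$ fields receive
cubes of side $\rho=D^{-1/n_u}/(4nL)$ in $\{v_1>0\}$. Multiply each field by a
rescaled copy of a fixed smooth bump in $v$ that is supported in its cube and
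equals $1$ at the centre. Let $f$ be the sum of these products. Then
$f(\cdot,0)=0$, and $f$ offers all the fields.

For $k\ge1$ we have $h_k\le D^{-1/n_u}\le1$. So a derivative of order $a$ in $y$
and $b$ in $v$, with $a+b\le s$, is bounded by
$C\alpha h_k^{s-a}\rho^{-b}\le C\alpha L^s$. The terms of stage $0$ have norm at
most $C\alpha$. Thus $f\in\mathcal W^s_E$ for $\alpha=cL^{-s}$, and then
$\gamma\ge cL^{-s-1}$. Since $D\le CLw$, Lemmata~\ref{lem:channels} and
\ref{lem:pure} and formula \eqref{eq:rL} give
\[
 \err(\cN,f)\ge\tfrac23\,(cL^{-s-1})^{1+S_L}(CLw)^{-\beta}
\]
for every $N$ and every $\cN$ of type $(L,w,N)$. For fixed $L$, this is the lower
bound of Theorem~\ref{thm:smooth}.

For Theorem~\ref{thm:picard} take $w=d_v$, and recall that
$\mathcal W^s_E\subset\mathcal C^s_E$ and $\beta\le S_L$. An error of at most
$\varepsilon$ then forces
\[
 \log(1/\varepsilon)\le CS_L\log(2L),
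\]
where $C$ also depends on $d_v$. If $s=1$, then $S_L=L$, and we obtain
$L\ge c\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If $s\ge2$, then
$S_L\le2s^L$, and we obtain $L\ge c\log\log(1/\varepsilon)$.
\end{proof}

\end{document}
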